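\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{The price of affine recursion in Kalman filtering\\ with volatility uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive robust Kalman filters adjust covariance matrices, but they summarize past measurements by one state estimate. We quantify the cost of this restriction when the noise covariances vary over time in bicausal Wasserstein balls. The worst-case mean square error at each time is compared with the minimax error over all estimators. Filter coefficients may not depend on the measurements. For time-invariant systems of dimension $n$, an example forces every affine recursion in the estimate to lose a factor of order $\sqrt n$. On every detectable system, a Kalman filter tuned by a convex program loses only $O(\sqrt{n\log n})$ in steady state. When the system matrices are revealed online, every deterministic rule for the Kalman gain loses a factor of order $n/\log n$ on some system, while plain covariance inflation loses $O(n)$. If the matrices are known in advance up to time $T$, the loss can be reduced to $O(\sqrt{n\log(T+2)})$.
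\\[2ex]
\noindent{\textbf{Keywords}: Robust Kalman filtering, bicausal optimal transport, minimax lower bounds, competitive ratio.}
\end{abstract}

\section{Introduction}
The Kalman filter requires noise covariance matrices that are seldom known and often change over time. Distributionally robust filters respond by solving a minimax problem at each step, over a ball defined by a divergence \cite{levy,zorzi} or by optimal transport (OT) \cite{sha,jang}. Han \cite{han} uses a bicausal OT ball spanning two time steps, so that the previous error covariance $\Sigma_{t-1}$ is revised together with the noise covariances $Q_t$ and $R_t$. The previous estimate $\hat x_{t-1}$ is not revised. This keeps the filter recursive, and the update takes the form
\begin{equation}\label{eq:kal}
\hat x_t=A_t\hat x_{t-1}+G_t(y_t-C_tA_t\hat x_{t-1}).
\end{equation}
A different distance, a better radius, or a revision of more past covariances can only change the gain $G_t$.

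This paper asks how much any such change can achieve. We let the true noise covariances move freely within the balls of \cite{han}. At each time $t$, we divide the worst-case mean square error (MSE) of the filter by the smallest worst-case MSE of any estimator based on $y_{1:t}$. Table \ref{tab:main} gives the best ratio that \eqref{eq:kal} can guarantee in three settings, up to logarithmic factors. The bounds do not depend on the radius, the number of sensors, or any condition number.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
System matrices & Lower bound & Upper bound\\
\hline
Constant and detectable, $t\to\infty$ & $\sqrt n/160$ & $123\sqrt{n\log(44n)}$\\
Known in advance up to time $T\ge 2n$ & $\sqrt n/160$ & $7\sqrt{n\log(T+2)}$\\
Revealed online & $\lfloor n/\lceil\log_2n\rceil\rfloor/224$ & $12n$\\
\hline
\end{tabular}
\caption{Ratio to the minimax MSE in odd state dimension $n\ge3$, for deterministic gains that do not depend on the measurements}\label{tab:main}
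\end{table}

The last row is the setting of \cite[Algorithm 1]{han}. It shows that no refinement of the robust update can improve the worst-case guarantee of a fixed covariance inflation by more than a factor $O(\log n)$. The other rows show that advance knowledge of the system changes the exponent from $1$ to $1/2$, and no further. Their lower bound applies to every affine recursion in the estimate, including those not of the form \eqref{eq:kal}. Their upper bounds use a new tuning, in which the Kalman filter is run with the \emph{geometric mean} of an admissible covariance and an inflated one.

Our question differs from classical minimax filtering. For a single quadratic criterion, the Kalman filter designed for least favorable covariances is minimax under standard conditions \cite{poor,verdu}; see \cite{taskesen} for the control problem with stagewise Wasserstein balls. For the MSE at time $t$, however, the least favorable covariances of the \emph{past} noises depend on $t$, whereas a recursion must serve all times with the same gains. The minimax theorems in \cite{sha,han} concern one update with the previous estimate held fixed. Kargin et al.\ \cite{kargin} note that such local constructions lack a global guarantee. They and Acciaio et al.\ \cite{acciaio} solve full-horizon problems with one transport budget for the whole noise path. The closest limitation result we know is \cite[Corollary 4.2]{kargin}, by which the optimal infinite-horizon filter in their model is not rational. It rules out exact optimality of finite-order filters but gives no lower bound on their loss. We know of no earlier lower bound growing with $n$ for the problem studied here, and of no guarantee of order $o(n)$.

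Several of our tools have known origins. Maximizing a determinant to control all directions at once goes back to John \cite{john} and to Kiefer and Wolfowitz \cite{kiefer}. The geometric mean was suggested by Pisier's operator Hilbert space \cite{pisier}, which lies halfway between the row and column structures. The $O(n)$ bound for inflation is the usual comparison of the Frobenius and spectral norms, once the shape of the ball is known.

Section \ref{sec:form} defines the problem. Section \ref{sec:lower} presents the lower bounds, and Section \ref{sec:upper} presents the filters that nearly attain them. All proofs are collected in Appendix \ref{sec:proofs}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The relations $\preceq$ and $\prec$ refer to the Loewner order. For $M,S\succ0$, the geometric mean is $M\#S:=M^{1/2}(M^{-1/2}SM^{-1/2})^{1/2}M^{1/2}$. Logarithms without a base are natural.

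\section{Problem formulation}\label{sec:form}
\subsection{Volatility uncertainty}
The state $x_t\in\R^n$ and the measurement $y_t\in\R^m$ satisfy
\begin{equation*}
x_t=A_tx_{t-1}+w_t,\qquad y_t=C_tx_t+v_t,\qquad t\ge1.
\end{equation*}
The vectors $x_0,w_1,v_1,w_2,\dots$ are independent, centered and Gaussian. The covariance $\Sigma_0\succ0$ of $x_0$ is known. The nominal covariances of $w_t$ and $v_t$ are $Q_t\succ0$ and $R_t\succ0$. If their actual covariances are $\bar Q$ and $\bar R$, then $(w_t,C_tw_t+v_t)$ has covariance
\begin{equation*}
\sigma_t^2(\bar Q,\bar R):=J_w\bar QJ_w^\top+J_v\bar RJ_v^\top,\qquad
J_w:=\begin{pmatrix}I_n\\C_t\end{pmatrix},\quad J_v:=\begin{pmatrix}0\\I_m\end{pmatrix}.
\end{equation*}
Let $\cW$ be the optimal transport cost for the squared Euclidean distance. For a radius $\varepsilon>0$, define
\begin{equation*}
\cB_t:=\Big\{\diag(\bar Q,\bar R)\succeq0:\ \cW\big(N(0,\sigma_t^2(Q_t,R_t)),N(0,\sigma_t^2(\bar Q,\bar R))\big)\le\varepsilon\Big\}.
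\end{equation*}
By \cite[Lemma 2.2]{han}, these are exactly the noise covariances that occur in the bicausal ball of radius $\varepsilon$. The set $\cB_t$ is compact and convex; see the proof of \cite[Theorem 3.1]{han}. That paper also imposes a small floor $\bar R\succeq\delta I_m$. Our results and proofs are unchanged by this floor if $R_t\succeq2\delta I_m$, because every alternative we construct has $\bar R\succeq R_t/2$.

Two facts will be used repeatedly. An optimal coupling and Minkowski's inequality give
\begin{equation}\label{eq:mink}
\tr[\Theta\sigma_t^2(\bar Q,\bar R)\Theta^\top]^{1/2}\le\tr[\Theta\sigma_t^2(Q_t,R_t)\Theta^\top]^{1/2}+\sqrt\varepsilon\,\|\Theta\|
\end{equation}
for every matrix $\Theta$ and every element of $\cB_t$. Adding an independent Gaussian vector to $v_t$ gives
\begin{equation}\label{eq:spike}
\diag(Q_t,R_t+pp^\top)\in\cB_t\qquad\text{whenever }|p|^2\le\varepsilon.
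\end{equation}

An \emph{admissible model} is a deterministic choice of one element of $\cB_t$ for each $t$. The worst-case MSE of a filter and the minimax MSE are
\begin{equation*}
\cR_t:=\sup\E|x_t-\hat x_t|^2,\qquad V_t:=\inf_f\sup\E|x_t-f(y_{1:t})|^2.
\end{equation*}
The suprema are over admissible models, and the infimum is over all measurable functions.

\subsection{Recursive filters}
An \emph{affine recursion} is a filter
\begin{equation}\label{eq:aff}
\hat x_0=0,\qquad \hat x_t=F_t\hat x_{t-1}+G_ty_t+g_t,
\end{equation}
with deterministic coefficients. It is of \emph{Kalman type} if it has the form \eqref{eq:kal}. An \emph{online rule} is any map that determines the gain $G_t$ in \eqref{eq:kal} from $\varepsilon$, $\Sigma_0$ and $(A_s,C_s,Q_s,R_s)_{s\le t}$. No regularity or efficiency is required of this map. The bicausal, OT and Kullback--Leibler filters compared in \cite{han} are online rules for any radii, and so is the filter of \cite{sha}. The online setting is natural when $C_t$ contains regressors that arrive in real time.

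Our lower bounds do not cover coefficients learned from the measurements, or filters that store more about past measurements than $\hat x_{t-1}$.

\subsection{Shape of the ambiguity set}
The transport cost couples $w_t$ and $v_t$, although each alternative model keeps them independent. Nevertheless, one block-diagonal matrix describes the extent of $\cB_t$ in every single direction.

\begin{lemma}\label{lem:round}
Let $K:=\sigma_t^2(Q_t,R_t)+\varepsilon I_{n+m}$ and
\begin{equation}\label{eq:M}
M_t:=2\diag\big((J_w^\top K^{-1}J_w)^{-1},\,(J_v^\top K^{-1}J_v)^{-1}\big).
\end{equation}
Then, for every $\varphi\in\R^{n+m}$,
\begin{equation*}
\tfrac1{12}\,\varphi^\top M_t\varphi\le\max_{\bar S\in\cB_t}\varphi^\top\bar S\varphi\le\varphi^\top M_t\varphi.
\end{equation*}
\end{lemma}

We normalize the noises by $\zeta_s:=M_s^{-1/2}(w_s,v_s)$ and $\cU_s:=M_s^{-1/2}\cB_sM_s^{-1/2}$ for $s\ge1$. We also put $\zeta_0:=\Sigma_0^{-1/2}x_0$ and $\cU_0:=\{I_n\}$. Let $h_s(\Phi):=\max_{S\in\cU_s}\tr[\Phi S\Phi^\top]$. Then $\sqrt{h_s}$ is a norm, and Lemma \ref{lem:round} yields
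\begin{equation}\label{eq:h}
\tfrac1{12}\|\Phi\|^2\le h_s(\Phi)\le\|\Phi\|_F^2.
\end{equation}
The error of a linear estimator of $x_t$ has the form $\sum_{s=0}^t\Phi_s\zeta_s$, so its worst-case MSE is $\sum_{s=0}^th_s(\Phi_s)$. The next lemma is the standard minimax argument, as in \cite{verdu} and \cite[Theorem 3.1]{han}.

\begin{lemma}\label{lem:minimax}
The value $V_t$ is the infimum of $\sum_{s=0}^th_s(\Phi_s)$ over linear estimators based on $y_{1:t}$.
\end{lemma}

\section{Lower bounds}\label{sec:lower}
We describe the first two examples for $\varepsilon=1$. For another radius, multiply $\Sigma_0$, $Q_t$ and $R_t$ by $\varepsilon$.

\subsection{A time-invariant system}
Fix $r\ge2$, and let $n=2r-1$, $b=r^{1/4}$ and $D=\diag(b,1,\dots,1)\in\R^{r\times r}$. For $\mu\in\R^r$ and $\xi\in\R^n$, define
\begin{equation*}
Z\mu=(\mu_2,\dots,\mu_r,0),\qquad B\mu=(D\mu,\mu_1,\dots,\mu_{r-1}),\qquad E\xi=(\xi_{r+1},\dots,\xi_{2r-1},\xi_r).
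\end{equation*}
With a parameter $\Lambda>0$, the system is given by $\Sigma_0=I_n$ and
\begin{equation}\label{eq:sys}
A=\begin{pmatrix}DZD^{-1}&0\\0&0\end{pmatrix},\quad
C=\begin{pmatrix}E\\E/b\end{pmatrix},\quad
Q=\Lambda^2BB^\top+\frac{I_n}{18r},\quad
R=\begin{pmatrix}I_r&0\\0&I_r/r\end{pmatrix}.
\end{equation}
At each step a large input enters a shift register and is read by two sensor arrays. The first array has moderate noise in every direction. The second is nominally more precise, but volatility uncertainty can spoil it in any one direction. Hence the second array is better for the register as a whole, while the first is better for its amplified leading coordinate. Every entry eventually reaches that coordinate, and a recursion cannot keep both readings.

\begin{theorem}\label{thm:lti-lower}
For every odd $n\ge3$, there is $\Lambda$ such that the stable system \eqref{eq:sys} has the following property. For every affine recursion \eqref{eq:aff} and every $t_0\ge n$, some $t\in\{t_0,\dots,t_0+n\}$ satisfies
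\begin{equation*}
\cR_t\ge\frac{\sqrt n}{160}\,V_t.
\end{equation*}
\end{theorem}

\subsection{Systems revealed online}
An online rule must decide how far to trust a measurement before it learns which part of the state will matter. We offer it a measurement that is accurate for a whole block of coordinates but unreliable in single directions. If the rule gives it little weight, that block becomes the target. Otherwise, the worst-case error doubles in one direction, and the dynamics store that direction. Stored directions are assembled into a new block, on which the offer is repeated. After $\log_2n$ levels, the rule has lost in either case.

\begin{theorem}\label{thm:online-lower}
Let $n\ge2$, $\ell=\lceil\log_2n\rceil$ and $m=\lfloor n/\ell\rfloor$. For every $\varepsilon>0$ and every online rule, there are a time $T\le n^\ell+1$ and a deterministic system with $\|A_t\|\le1$ for all $t$ such that
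\begin{equation*}
\cR_T\ge\frac{\lfloor n/\ell\rfloor}{224}\,V_T.
\end{equation*}
\end{theorem}

Both constructions use badly conditioned nominal covariances. They limit guarantees that are uniform over systems, and they make no claim about typical instances.

\subsection{The bicausal filter}
For comparison, the filter of \cite{han} has no uniform guarantee in any function of $n$. Its revisions of $\Sigma_{t-1}$ accumulate faster than any admissible volatility.

\begin{proposition}\label{prop:han}
Let $n=m=1$, $\varepsilon=2$, $\Sigma_0=A_t=Q_t=1$ and $T\ge2$. Let $(C_t,R_t)=(0,1)$ for $t<T$ and $(C_T,R_T)=(1,T^2)$. Then \cite[Algorithm 1]{han}, run with radius $\varepsilon$ and floor $\delta\le1/2$, has $\cR_T\ge(T/448)V_T$.
\end{proposition}

\section{Nearly optimal tuning}\label{sec:upper}
Every filter in this section is an ordinary Kalman filter, run with suitable block-diagonal \emph{design covariances} in place of $\diag(Q_t,R_t)$.

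\subsection{Covariance inflation}
The matrix $M_t$ depends only on $(C_t,Q_t,R_t,\varepsilon)$. Using it as the design covariance is therefore an online rule, and no optimization is needed.

\begin{proposition}\label{prop:infl}
The Kalman filter with design covariances $M_t$ satisfies $\cR_t\le12nV_t$ for every system and every $t$.
\end{proposition}

\subsection{Geometric means}
Inflation treats all directions as if they could be perturbed at once. A single admissible covariance, on the other hand, can underrate individual directions. We use a geometric mean of the two. To keep it nonsingular, let
\begin{equation*}
\cB_t^+:=\tfrac12\diag(Q_t,R_t)+\tfrac12\cB_t\subset\cB_t.
\end{equation*}

\begin{theorem}\label{thm:preview}
For every system and horizon $T$, there are $\bar S_t\in\cB_t^+$, depending on the system matrices up to time $T$, such that the Kalman filter with design covariances $M_t\#\bar S_t$ satisfies
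\begin{equation*}
\cR_t\le7\sqrt{n\log(T+2)}\;V_t\qquad\text{for all }t\le T.
\end{equation*}
\end{theorem}

On the systems of Theorem \ref{thm:online-lower}, this ratio is $O(\sqrt n\log n)$. The larger loss in that theorem is thus caused by not knowing the future matrices, and not by their time variation.

Theorem \ref{thm:preview} is an existence result based on a fixed point. In the time-invariant case, a convex program replaces the fixed point and the horizon disappears from the bound. Suppose that $(A,C)$ is detectable, and drop the time subscripts. For a design covariance $Y\succ0$, let $\Sigma(Y)$ be the steady-state posterior covariance of the Kalman filter. Consider
\begin{equation}\label{eq:prog}
\max_{\bar S\in\cB^+}\ \log\det\Sigma(M\#\bar S).
\end{equation}

\begin{theorem}\label{thm:lti-upper}
For every time-invariant system with $(A,C)$ detectable, the objective in \eqref{eq:prog} is concave and has a maximizer. The filter in Algorithm \ref{algo} is stable and satisfies
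\begin{equation*}
\limsup_{t\to\infty}\frac{\cR_t}{V_t}\le123\sqrt{n\log(44n)}.
\end{equation*}
\end{theorem}

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\State {\bf Input:} Detectable pair $(A,C)$; nominal covariances $Q,R\succ0$; radius $\varepsilon>0$
\State Compute $M$ from \eqref{eq:M} and a maximizer $\bar S_*$ of \eqref{eq:prog}
\State Let $G$ be the steady-state Kalman gain for the design covariance $M\#\bar S_*$
\State {\bf Output:} $\hat x_0=0$ and $\hat x_t=A\hat x_{t-1}+G(y_t-CA\hat x_{t-1})$
\end{algorithmic}
\caption{Kalman filter with geometric-mean tuning}\label{algo}
\end{algorithm}

We have not optimized the constants. The gap of $\sqrt{\log n}$ for time-invariant systems and the gap of $\log n$ for online rules remain open, as does the need for $\log T$ in Theorem \ref{thm:preview}.

\appendix
\section{Proofs of results}\label{sec:proofs}
Throughout, $e_t:=x_t-\hat x_t$ denotes the error of the filter under discussion.

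\subsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
We drop the time subscript and write $M=2\diag(M_w,M_v)$. By \eqref{eq:mink} with row vectors $\Theta$, every element of $\cB$ satisfies $\sigma^2(\bar Q,\bar R)\preceq2K$. In particular, $J_w\bar QJ_w^\top\preceq2K$. Conjugating by the left inverse $M_wJ_w^\top K^{-1}$ of $J_w$ gives $\bar Q\preceq2M_w$. Likewise $\bar R\preceq2M_v$. This proves the upper bound.

For the lower bound, note that $K=YY^\top$ with $Y=(J_wQ^{1/2},J_vR^{1/2},\sqrt\varepsilon I)$. A vector $p$ with $p^\top K^{-1}p\le1$ is the image under $Y$ of a vector of norm at most one. Hence
\begin{equation}\label{eq:dec}
p=(a+\alpha,\;Ca+c+\beta),\qquad aa^\top\preceq Q,\quad cc^\top\preceq R,\quad|\alpha|^2+|\beta|^2\le\varepsilon.
\end{equation}
Write $\varphi=(\varphi_w,\varphi_v)$, and let $g\sim N(0,1/2)$.

Choose $z$ with $z^\top M_w^{-1}z\le1$ and $(\varphi_w^\top z)^2=\varphi_w^\top M_w\varphi_w$. Applying \eqref{eq:dec} to $p=J_wz$ gives $z=a+\alpha$ and $C\alpha=c+\beta$. Take $w\sim N(0,Q)$ and $\bar v\sim N(0,R-cc^\top/2)$ with $w,\bar v,g$ independent, and set
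\begin{equation*}
v=\bar v+cg,\qquad\bar w=w+\alpha g.
\end{equation*}
Then $(w,v)$ has the nominal law, and $\bar w$ is independent of $\bar v$. Moreover,
\begin{equation}\label{eq:disp}
(\bar w,C\bar w+\bar v)-(w,Cw+v)=(\alpha,\beta)g.
\end{equation}
So the covariance of $(\bar w,\bar v)$ lies in $\cB$. It has $\bar Q=Q+\alpha\alpha^\top/2$, and Cauchy--Schwarz gives
\begin{equation*}
\varphi_w^\top M_w\varphi_w\le3\big((\varphi_w^\top a)^2+(\varphi_w^\top\alpha)^2/2\big)\le3\varphi_w^\top\bar Q\varphi_w.
\end{equation*}

Next, choose $z$ in the same way for $M_v$ and $\varphi_v$. Applying \eqref{eq:dec} to $p=J_vz$ gives $a=-\alpha$ and $z=c+d$, where $d:=Ca+\beta$. Take $\bar w\sim N(0,Q-aa^\top/2)$ and $v\sim N(0,R)$ with $\bar w,v,g$ independent, and set $w=\bar w+ag$ and $\bar v=v+dg$. Then \eqref{eq:disp} holds again. We obtain an element of $\cB$ with $\bar R=R+dd^\top/2$, for which $\varphi_v^\top M_v\varphi_v\le3\varphi_v^\top\bar R\varphi_v$.

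Adding the two estimates gives $\varphi^\top M\varphi\le12\max_{\bar S\in\cB}\varphi^\top\bar S\varphi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:minimax}}
\begin{proof}
The MSE of a linear estimator is convex in its coefficients and affine in the noise covariances, which range over a compact convex set. In each admissible model, the conditional mean is linear. Sion's minimax theorem therefore gives
\begin{equation*}
V_t\le\inf_{\rm linear}\sup\,\mathrm{MSE}=\sup\inf_{\rm linear}\mathrm{MSE}=\sup\inf_{\rm measurable}\mathrm{MSE}\le V_t.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:lti-lower}}
\begin{proof}
The definitions give $EA=0$, $EB=I_r$, $A^r=0$, $\|A^k\|\le b$ and $\|C\|\le\sqrt2$. The first $r$ rows of $A^kB$ form the matrix $DZ^k$. In particular,
\begin{equation*}
y_t=Cw_t+v_t\quad(t\ge1),\qquad x_t=\sum_{k=0}^{r-1}A^kw_{t-k}\quad(t\ge r).
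\end{equation*}

\medskip\noindent{\bf The minimax error.}
Let $\Pi$ be the projection that sets the first coordinate of $\R^n$ to zero. Estimate $x_t$ by $\sum_{k<r}K_ky_{t-k}$, where
\begin{equation*}
K_k:=\big((I-\Pi)A^kB,\ b\,\Pi A^kB\big).
\end{equation*}
The first block has one nonzero row, of norm $b$. The second block vanishes in that row and has squared norm at most $2b^2$. Thus $\|K_k\|^2\le2b^2$. Also $K_kCB=A^kB$, so the part of $w$ of size $\Lambda$ cancels from the error.

The error is the sum of the independent terms $A^kw_{t-k}-K_ky_{t-k}$. The nominal second moment of each is
\begin{equation*}
\frac{\|A^k-K_kC\|_F^2}{18r}+\tr[K_kRK_k^\top]\le\frac{2r(3b)^2}{18r}+b^2+2b^2=4b^2.
\end{equation*}
We apply \eqref{eq:mink} with $\Theta=(A^k,-K_k)$, for which $\|\Theta\|^2\le3b^2$. This gives
\begin{equation}\label{eq:Vup}
V_t\le r(2+\sqrt3)^2b^2\le14r^{3/2},\qquad t\ge r.
\end{equation}

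\medskip\noindent{\bf Constraints on an accurate recursion.}
Suppose that $\cR_t\le r^2/8$ for all $2r$ times $t\in\{t_0,\dots,t_0+2r-1\}$. We derive a contradiction for large $\Lambda$. All times below lie in this window, and the constants in $O(\cdot)$ depend only on $r$. We have
\begin{equation*}
e_t=\big[Ae_{t-1}+(A-F_t)\hat x_{t-1}-g_t\big]+(I-G_tC)w_t-G_tv_t.
\end{equation*}
The three terms are independent, and the last two are centered. So each has second moment at most $r^2/8$ in the nominal model. The last two give
\begin{equation}\label{eq:G}
G_t=O(1),\qquad G_tCB=B+O(1/\Lambda).
\end{equation}
The matrix $(B,AB)$ has rank $n$, since $AB$ spans the first $r-1$ coordinates, which form the kernel of $E$. Hence there is $c=c(r)>0$ with $\Cov(x_s)\succeq Q+AQA^\top\succeq c\Lambda^2I$ for $s\ge2$. For $t>t_0$, it follows that
\begin{equation*}
\Cov(\hat x_{t-1})\succeq\tfrac12\Cov(x_{t-1})-\Cov(e_{t-1})\succeq\big(c\Lambda^2/2-r^2/8\big)I.
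\end{equation*}
The bound on the bracket shows that $(A-F_t)\hat x_{t-1}$ has covariance $O(1)$. Therefore $F_t=A+O(1/\Lambda)$ for $t>t_0$.

Write the first $r$ rows of the second block column of $G_s$ as $bD\Gamma_s$. By \eqref{eq:G}, the first $r$ rows of the first block column are $D(I-\Gamma_s)+O(1/\Lambda)$. For $t=s+k$, the coefficient of $v_s$ in $e_t$ is $-F_t\cdots F_{s+1}G_s$. Its first $r$ rows are thus
\begin{equation}\label{eq:coef}
-\big(DZ^k(I-\Gamma_s),\ bDZ^k\Gamma_s\big)+O(1/\Lambda).
\end{equation}

\medskip\noindent{\bf The conflict between lags.}
Let $\gamma_{s,i}$ and $\iota_i$ be the $i$-th rows of $\Gamma_s$ and $I_r$. Fix $t$. For each $s=t-k\ge t_0$ with $0\le k<r$, use \eqref{eq:spike} with a unit vector $p$ supported on the second sensor array and parallel to $\gamma_{s,k+1}$. The first row of $bDZ^k\Gamma_s$ is $\sqrt r\,\gamma_{s,k+1}$. By \eqref{eq:coef}, the noise $v_s$ then contributes at least $c_{s,k}-O(1/\Lambda)$ to $\E|e_t|^2$, where
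\begin{equation*}
c_{s,k}:=r|\gamma_{s,k+1}|^2+\sum_{i>k}|\iota_i-\gamma_{s,i}|^2.
\end{equation*}
For each $s$,
\begin{equation*}
\sum_{k=0}^{r-1}c_{s,k}=\sum_{i=1}^r\big(r|\gamma_{s,i}|^2+i|\iota_i-\gamma_{s,i}|^2\big)\ge\sum_{i=1}^r\frac i2\ge\frac{r^2}4.
\end{equation*}
For the $r+1$ values $s=t_0,\dots,t_0+r$, all times $s+k$ with $k<r$ lie in the window. Summing over the window gives
\begin{equation*}
\frac{r^3}4\ge\sum_t\cR_t\ge\frac{(r+1)r^2}4-O(1/\Lambda).
\end{equation*}
This is false once $\Lambda$ exceeds a constant depending only on $r$. Hence some $t$ in the window has $\cR_t>r^2/8$. By \eqref{eq:Vup}, $\cR_t/V_t\ge\sqrt r/112\ge\sqrt n/160$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:online-lower}}
\begin{proof}
Take $\varepsilon=1$, $\Sigma_0=I_n$, $\Lambda^2=4(n^\ell+1)$ and $\lambda_j^2=2^{j+2}\Lambda^2$. Divide the first $\ell m$ coordinates into blocks $1,\dots,\ell$, each with $m$ \emph{slots}. Let $E_j\in\R^{m\times n}$ select block $j$.

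\medskip\noindent{\bf The construction.}
Each time $t$ before the last has a \emph{level} $j_t$ and a matrix $A_t$ whose nonzero rows are orthonormal. We set
\begin{equation*}
Q_t=\Lambda^2(I-A_tA_t^\top)+I,\qquad C_t=E_{j_t}/\lambda_{j_t},\qquad R_t=I_m/m.
\end{equation*}
We start with $A_1=0$, $j_1=1$ and all slots empty. Given the matrices up to time $t$, the rule determines $G_t$. Write $j=j_t$, $\Gamma_t=E_jG_t/\lambda_j$ and $e_t^-=x_t-A_t\hat x_{t-1}$. Then
\begin{equation}\label{eq:err}
e_t^-=A_te_{t-1}+w_t,\qquad e_t=e_t^--G_t(C_te_t^-+v_t),\qquad E_je_t=(I-\Gamma_t)E_je_t^--\lambda_j\Gamma_tv_t.
\end{equation}
If $\|\Gamma_t\|>1/2$, choose a unit vector $u_t$ with $|\Gamma_t^\top u_t|>1/2$. In that case,
\begin{equation}\label{eq:big}
\text{the coefficient of $v_t$ in $u_t^\top E_je_t$ has squared norm at least $2^j\Lambda^2$.}
\end{equation}
We distinguish three cases.
\begin{itemize}
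\item[(a)] If $\|\Gamma_t\|\le1/2$, stop with the projection $P=E_j^\top E_j$.
\item[(b)] If $\|\Gamma_t\|>1/2$ and $j=\ell$, stop with the projection $P=E_j^\top u_tu_t^\top E_j$.
\item[(c)] Otherwise, let $A_{t+1}$ write $u_t^\top E_jx_t$ into the first empty slot of block $j+1$ and preserve all previously occupied slots of the blocks above $j$. Its other rows are zero. The new slot becomes occupied, and blocks $1,\dots,j$ become empty. Put $j_{t+1}=j+1$ if block $j+1$ is now full, and $j_{t+1}=1$ if it is not.
\end{itemize}
A block is measured as soon as it is full, and is emptied in the next step unless we stop. So the empty slot in (c) exists. The nonzero rows of $A_{t+1}$ are unit vectors with disjoint supports. The procedure is a counter in base $m$: level $j+1$ follows every $m$-th visit to level $j$, and level $\ell$ is visited at most once. It therefore stops at a time $t\le\sum_{j=1}^\ell m^{\ell-j}\le n^\ell$.

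We then set $T=t+1$, $A_T=P$, $Q_T=I$, $C_T=0$ and $R_T=I_m/m$. The gains do not depend on the measurements, so the resulting system is deterministic. Since $e_T=Pe_t+w_T-G_Tv_T$, we have $\cR_T\ge\sup\E|Pe_t|^2$.

\medskip\noindent{\bf The minimax error.}
By \eqref{eq:mink}, $\E|w_T|^2\le(\sqrt n+1)^2\le\Lambda^2$ in every admissible model.

In case (a), estimate $x_T$ by $\lambda_jE_j^\top y_t$. The error is $w_T-\lambda_jE_j^\top v_t$. Using \eqref{eq:mink} with $\Theta=(-C_t,I)$, we get $\E|v_t|^2\le(1+\sqrt2)^2<6$. Hence $V_T\le7\lambda_j^2$.

In case (b), estimate $x_T$ by zero. By induction, the nominal covariance of $x_t$ is at most $(\Lambda^2+t)I$. For a unit vector $u$, the coefficient of each $w_s$ in $u^\top x_t$ has norm at most one. Applying \eqref{eq:mink} to each $w_s$ gives $\E(u^\top x_t)^2\le2(\Lambda^2+t)+2t\le3\Lambda^2$ in every admissible model. Hence $V_T\le4\Lambda^2$.

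\medskip\noindent{\bf The error of the filter.}
In case (b), \eqref{eq:spike} and \eqref{eq:big} give $\cR_T\ge2^\ell\Lambda^2\ge nV_T/4$, which suffices.

In case (a), we claim that some admissible model has
\begin{equation}\label{eq:claim}
\E|E_je_t^-|^2\ge m2^{j-1}\Lambda^2.
\end{equation}
If $j=1$, the rows of $A_t$ in block 1 vanish, and the nominal noise $w_t$ already gives \eqref{eq:claim}.

Let $j\ge2$. The slots of block $j$ were filled after visits to level $j-1$ at times $\tau_1<\dots<\tau_m=t-1$. All times from $\tau_1$ to $t-1$ have levels below $j$. Fix $i$. We show by induction on $s\in\{\tau_i+1,\dots,t\}$ that the coefficient of $v_{\tau_i}$ in $e_s^-$ has two properties:
\begin{itemize}
\item it vanishes on blocks $1,\dots,j-1$;
\item on slot $i$ of block $j$, it equals the coefficient of $v_{\tau_i}$ in $u_{\tau_i}^\top E_{j-1}e_{\tau_i}$.
\end{itemize}
Both hold for $s=\tau_i+1$ by (c). Suppose they hold for some $s<t$. Since $j_s<j$, the innovation $C_se_s^-+v_s$ does not involve $v_{\tau_i}$. So $v_{\tau_i}$ has the same coefficient in $e_s$ as in $e_s^-$, whatever $G_s$ is. The matrix $A_{s+1}$ preserves slot $i$ of block $j$, and it fills blocks below $j$ only from blocks below $j$. This completes the induction.

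The times $\tau_i$ are distinct, so we may apply \eqref{eq:spike} separately at each of them. By \eqref{eq:big}, each of the $m$ slots then has error variance at least $2^{j-1}\Lambda^2$. This proves \eqref{eq:claim}.

Finally, $v_t$ is independent of $e_t^-$, and $|(I-\Gamma_t)\xi|\ge|\xi|/2$ for all $\xi$. From \eqref{eq:err} and \eqref{eq:claim},
\begin{equation*}
\frac{\cR_T}{V_T}\ge\frac{m2^{j-3}\Lambda^2}{7\cdot2^{j+2}\Lambda^2}=\frac m{224}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:han}}
\begin{proof}
The algorithm outputs as $\Sigma_t$ the largest posterior variance over the bicausal ball. For $t<T$, this variance is $\bar\Sigma_{t-1}+\bar Q_t$. By \cite[Lemma 2.2]{han}, changing only $\Sigma_{t-1}$ costs $2(\bar\Sigma_{t-1}^{1/2}-\Sigma_{t-1}^{1/2})^2$. Hence $\Sigma_t^{1/2}\ge\Sigma_{t-1}^{1/2}+1$, and $\Sigma_{T-1}\ge T^2$.

At time $T$, the nominal point has posterior variance at least $T^2/2$. At the optimizer, the posterior variance equals $G_TR_*$. By \eqref{eq:mink} with $\Theta=(-1,1)$, we have $R_*\le(T+2)^2\le4T^2$. Thus $G_T\ge1/8$ and $\cR_T\ge G_T^2R_T\ge T^2/64$. The zero estimator gives $V_T\le1+(1+\sqrt2)^2T\le7T$.
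\end{proof}

\subsection{Proof of Proposition \ref{prop:infl}}
\begin{proof}
Write $e_t=\sum_sL_s\zeta_s$. This filter is optimal when every $\zeta_s$ has identity covariance. For any linear estimator with error $\sum_s\Phi_s\zeta_s$, \eqref{eq:h} therefore gives
\begin{equation*}
\cR_t\le\sum_s\|L_s\|_F^2\le\sum_s\|\Phi_s\|_F^2\le n\sum_s\|\Phi_s\|^2\le12n\sum_sh_s(\Phi_s).
\end{equation*}
Lemma \ref{lem:minimax} concludes the proof.
\end{proof}

\subsection{A comparison lemma}
Let $\cU_s^+:=M_s^{-1/2}\cB_s^+M_s^{-1/2}$ and $\cU_0^+:=\cU_0$. These are compact convex sets of positive definite matrices. Fix $S_s\in\cU_s^+$ and put $H_s:=S_s^{1/2}$. The geometric-mean design assigns the covariance $H_s$ to $\zeta_s$.

The derivative of the matrix square root at $S_s$ in the direction $S'$ is the solution $X=X_s(S')$ of
\begin{equation*}
H_sX+XH_s=S',\qquad\text{namely}\qquad X=\int_0^\infty e^{-\tau H_s}S'e^{-\tau H_s}\,d\tau.
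\end{equation*}
The map $X_s$ is linear and preserves positive semi-definiteness, and $X_s(S_s)=H_s/2$. For $N\succeq0$, define
\begin{equation*}
\nu_s(N):=\max_{S'\in\cU_s}\tr[NX_s(S')].
\end{equation*}
This function is monotone and positively homogeneous in $N$. For each $S'\in\cU_s$, some $S''\in\cU_s^+$ satisfies $S'\preceq2S''$. Consequently,
\begin{equation}\label{eq:foc}
\tr[NX_s(S''-S_s)]\le0\ \text{ for all }S''\in\cU_s^+\quad\Longrightarrow\quad\nu_s(N)\le\tr[NH_s].
\end{equation}

\begin{lemma}\label{lem:key}
Let $W_s$ and $\Phi_s$ be matrices with $n$ rows, and suppose that $\sum_sW_sH_sW_s^\top=I_n$. For a finite index set $\cI$, put
\begin{equation*}
\Omega_\cI:=\sum_{s\in\cI}W_sH_sW_s^\top,\qquad P_\cI:=\sum_{s\in\cI}\Phi_sH_sW_s^\top.
\end{equation*}
Then, for all finite index sets $\cI$ and $\cJ$,
\begin{equation*}
\sum_{s\in\cJ}h_s(P_\cI W_s)\le\sqrt{24}\,\big\|\Omega_\cI^{1/2}\Omega_\cJ^{1/2}\big\|\Big(\sum_{s\in\cJ}\nu_s(W_s^\top W_s)\Big)^{1/2}\sum_{s\in\cI}h_s(\Phi_s).
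\end{equation*}
\end{lemma}

\begin{proof}
Let $U_\cI$ and $\Psi$ be the block rows formed by $W_sH_s^{1/2}$ and $\Phi_sH_s^{1/2}$ for $s\in\cI$, and define $U_\cJ$ likewise. Then $P_\cI=\Psi U_\cI^\top$ and $\|U_\cI\|\le1$. By polar decomposition, $\gamma:=\|U_\cI^\top U_\cJ\|=\|\Omega_\cI^{1/2}\Omega_\cJ^{1/2}\|$.

Choose $S_s'\in\cU_s$ attaining $h_s(P_\cI W_s)$, and let $\Xi=\sum_{s\in\cJ}W_sS_s'W_s^\top$. The left-hand side of the claim equals
\begin{equation}\label{eq:cs}
\tr[\Psi^\top\Psi\,U_\cI^\top\Xi U_\cI]\le\|\Psi\Psi^\top\|_F\,\|U_\cI^\top\Xi U_\cI\|_F.
\end{equation}
Since $H_s^2\in\cU_s$, we have $\|\Phi_sH_s\|_F^2\le h_s(\Phi_s)$. Together with \eqref{eq:h}, this bounds the first factor:
\begin{equation*}
\|\Psi\Psi^\top\|_F\le\sum_{s\in\cI}\|\Phi_sH_s\|_F\|\Phi_s\|\le\sqrt{12}\sum_{s\in\cI}h_s(\Phi_s).
\end{equation*}

For the second factor, write $X_s$ for $X_s(S_s')\succeq0$. The eigenvalues of $H_sX_s$ are real and equal those of $X_s^{1/2}H_sX_s^{1/2}$. If $H_sX_su=\lambda u$ with $|u|=1$, then $2\lambda=u^\top S_s'u\le1$ by Lemma \ref{lem:round}. It follows that $X_sH_sX_s\preceq X_s/2$.

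Let $Y$ be the block column formed by $H_s^{1/2}X_sW_s^\top$ for $s\in\cJ$. Then
\begin{equation*}
\Xi=U_\cJ Y+Y^\top U_\cJ^\top,\qquad\|Y\|_F^2=\sum_{s\in\cJ}\tr[W_sX_sH_sX_sW_s^\top]\le\frac12\sum_{s\in\cJ}\nu_s(W_s^\top W_s).
\end{equation*}
Thus $\|U_\cI^\top\Xi U_\cI\|_F\le2\gamma\|Y\|_F$. Substituting both bounds into \eqref{eq:cs} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:preview}}
\begin{proof}
For $S=(S_0,\dots,S_T)\in\prod_s\cU_s^+$, consider the Kalman filter designed for $\zeta_s\sim N(0,H_s)$. Write its error as $e_t=\sum_{s\le t}L_{t,s}\zeta_s$. Its covariance in the design model is $\Sigma_t=\sum_{s\le t}L_{t,s}H_sL_{t,s}^\top\succ0$. Define
\begin{equation*}
W_{t,s}=\Sigma_t^{-1/2}L_{t,s},\qquad N_{t,s}=W_{t,s}^\top W_{t,s},\qquad c_{t,s}=\tr[N_{t,s}H_s].
\end{equation*}
These quantities are continuous in $S$, and $\sum_{s\le t}c_{t,s}=n$.

With $F=(I-G_{t+1}C_{t+1})A_{t+1}$, we have $L_{t+1,s}=FL_{t,s}$ for $s\le t$, and $\Sigma_{t+1}\succeq F\Sigma_tF^\top$. So $\Sigma_{t+1}^{-1/2}F\Sigma_t^{1/2}$ is a contraction, and $N_{t+1,s}\preceq N_{t,s}$.

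Put $N_{T+1,s}=0$, $c_{T+1,s}=0$, $\eta=n/(T+1)$ and
\begin{equation*}
\widetilde N_s:=\sum_{t=s}^T\frac{N_{t,s}-N_{t+1,s}}{c_{t,s}+\eta}\succeq0.
\end{equation*}
Since $c_{t,s}$ is nonincreasing in $t$, we obtain
\begin{equation}\label{eq:tilde}
N_{t,s}\preceq(c_{t,s}+\eta)\widetilde N_s,\qquad
\tr[\widetilde N_sH_s]=\sum_{t=s}^T\frac{c_{t,s}-c_{t+1,s}}{c_{t,s}+\eta}\le\int_0^n\frac{dc}{c+\eta}=\log(T+2).
\end{equation}

Map $S$ to the product over $s$ of the sets of maximizers of $S''\mapsto\tr[\widetilde N_s(S)\,(S'')^{1/2}]$ on $\cU_s^+$. The objective is jointly continuous, and it is concave in $S''$ because the square root is operator concave. The correspondence therefore has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we take as our design. The first-order condition, \eqref{eq:foc} and \eqref{eq:tilde} give $\nu_s(\widetilde N_s)\le\log(T+2)$. Hence, for every $t\le T$,
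\begin{equation*}
\sum_{s\le t}\nu_s(N_{t,s})\le\sum_{s\le t}(c_{t,s}+\eta)\log(T+2)\le2n\log(T+2).
\end{equation*}

Now take any linear estimator of $x_t$, with error $\sum_{s\le t}\Phi_s\zeta_s$. This error differs from $e_t$ by a linear function of $y_{1:t}$, which is orthogonal to $e_t$ in the design model. Thus $\sum_s\Phi_sH_sL_{t,s}^\top=\Sigma_t$. For $\cI=\cJ=\{0,\dots,t\}$, this says that $P_\cI=\Sigma_t^{1/2}$ and $P_\cI W_{t,s}=L_{t,s}$. Lemma \ref{lem:key} gives
\begin{equation*}
\cR_t=\sum_{s\le t}h_s(L_{t,s})\le\sqrt{48n\log(T+2)}\sum_{s\le t}h_s(\Phi_s).
\end{equation*}
Lemma \ref{lem:minimax} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lti-upper}}
\begin{proof}
We index noises by their lag $k\ge0$ and omit the time subscripts of $h$, $\nu$, $X$, $H$ and $\cU^+$. For a constant gain $G$, put
\begin{equation*}
F=(I-GC)A,\qquad L_k=F^k(I-GC,\,-G)M^{1/2}.
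\end{equation*}
We use the following standard facts \cite[Chapter 4]{anderson}. For a detectable pair and a positive definite design covariance, the algebraic Riccati equation has a unique positive semi-definite solution, and this solution is positive definite. Its gain makes $F$ stable. The posterior covariance $\Sigma$ is the Loewner minimum of $\sum_kL_kHL_k^\top$ over all stabilizing gains.

\medskip\noindent{\bf Concavity and optimality.}
As a minimum of monotone linear maps, $\Sigma$ is monotone and concave in $H$. The map $S\mapsto H=S^{1/2}$ is operator concave, and $\log\det$ is monotone and concave. So the objective in \eqref{eq:prog} is concave.

The Riccati map is smooth. Since the gain is a minimizer, its derivative at the solution is $(d\Sigma,dH)\mapsto F\,d\Sigma\,F^\top+L_0\,dH\,L_0^\top$. As $F$ is stable, the implicit function theorem shows that $\Sigma$ is smooth in $H$, with $d\Sigma=\sum_kL_k\,dH\,L_k^\top$. In particular, a maximizer $S\in\cU^+$ exists.

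At this maximizer, define
\begin{equation*}
W_k=\Sigma^{-1/2}L_k,\qquad N_k=W_k^\top W_k,\qquad\widetilde F=\Sigma^{-1/2}F\Sigma^{1/2}.
\end{equation*}
Then $W_k=\widetilde F^kW_0$ and
\begin{equation}\label{eq:tail}
\sum_{l\ge k}W_lHW_l^\top=\widetilde F^k(\widetilde F^k)^\top,\qquad k\ge0.
\end{equation}
So $\widetilde F$ is a contraction, and $N_k$ is nonincreasing in $k$. The derivative of $\log\det\Sigma$ in the direction $S''-S$ is $\tr[(\sum_kN_k)X(S''-S)]$. By \eqref{eq:foc}, $\nu(\sum_kN_k)\le\sum_k\tr[N_kH]=n$. Since $(k+1)N_k\preceq\sum_lN_l$, we conclude that
\begin{equation}\label{eq:nu}
\nu(N_k)\le\frac n{k+1}.
\end{equation}

\medskip\noindent{\bf Distant time scales are almost orthogonal.}
Let $d=16n$ and $\cI_j=\{k:d^j\le k+1<d^{j+1}\}$ for $j\ge0$. By \eqref{eq:nu},
\begin{equation}\label{eq:block}
\sum_{k\in\cI_j}\nu(N_k)\le n(1+\log d)\le n\log(44n).
\end{equation}
Put $\gamma_{ij}=\|\Omega_{\cI_i}^{1/2}\Omega_{\cI_j}^{1/2}\|$. This array is symmetric and bounded by one.

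Suppose that $j\ge i+2$. Let $\kappa=d^{i+1}-1$, $q=d^{j-i-1}$ and $Y=\widetilde F^\kappa$. Lags in $\cI_i$ are smaller than $\kappa$, and lags in $\cI_j$ are at least $q\kappa$. By \eqref{eq:tail},
\begin{equation*}
\gamma_{ij}^2\le\tr[\Omega_{\cI_i}\Omega_{\cI_j}]\le a_q,\qquad a_p:=\tr[(I-YY^\top)Y^p(Y^p)^\top].
\end{equation*}
The sequence $a_p$ is nonincreasing, again by \eqref{eq:tail}. Moreover,
\begin{equation*}
Y^\top(I-YY^\top)Y=Y^\top Y-(Y^\top Y)^2\preceq I-Y^\top Y,
\end{equation*}
so $a_p\le\|Y^{p-1}\|_F^2-\|Y^p\|_F^2$. Summing over $p=1,\dots,q$ gives $qa_q\le n$. Hence $\gamma_{ij}^2\le n/q\le16^{-(j-i-1)}$, and
\begin{equation}\label{eq:schur}
\sum_i\sqrt{\gamma_{ij}}\le3+2\sum_{p\ge1}2^{-p}=5\qquad\text{for every }j.
\end{equation}

\medskip\noindent{\bf Comparison with the minimax error.}
Since $F$ is stable, $\cR_t\to\cR_\infty:=\sum_kh(L_k)\in(0,\infty)$. Define a norm on $n\times n$ matrices by $\|P\|_h^2:=\sum_kh(PW_k)$, so that $\cR_\infty=\|\Sigma^{1/2}\|_h^2$.

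Take a linear estimator of $x_t$ with error $\sum_{k<t}\Phi_k\zeta_{t-k}+\Phi_*x_0$, and set $\Phi_k=0$ for $k\ge t$. Its worst-case MSE is
\begin{equation*}
\varrho=\sum_i\alpha_i+\tr[\Phi_*\Sigma_0\Phi_*^\top],\qquad\alpha_i:=\sum_{k\in\cI_i}h(\Phi_k).
\end{equation*}
In the design model started from $x_0\sim N(0,\Sigma)$, the constant gain is the Kalman gain at every time. Orthogonality in that model gives $\Sigma=\sum_k\Phi_kHL_k^\top+\Phi_*\Sigma(F^t)^\top$. Equivalently,
\begin{equation*}
\Sigma^{1/2}=\sum_iP_{\cI_i}+\Delta,\qquad\Delta:=\Phi_*\Sigma(F^t)^\top\Sigma^{-1/2}.
\end{equation*}
Since $\Sigma_0\succ0$ and $F^t\to0$, we have $\|\Delta\|_h\le\theta_t\sqrt\varrho$, where $\theta_t\to0$ does not depend on the estimator.

Let $\beta=\sqrt{24n\log(44n)}$. The triangle inequality, Lemma \ref{lem:key} and \eqref{eq:block} give, for each $j$,
\begin{equation*}
\Big(\sum_{k\in\cI_j}h\Big(\sum_iP_{\cI_i}W_k\Big)\Big)^{1/2}\le\sqrt\beta\sum_i\sqrt{\gamma_{ij}}\,\sqrt{\alpha_i}.
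\end{equation*}
By \eqref{eq:schur} and Schur's test, the matrix $(\sqrt{\gamma_{ij}})$ has norm at most $5$ on $\ell^2$. Squaring and summing over $j$ yields $\|\sum_iP_{\cI_i}\|_h^2\le25\beta\varrho$. Thus $\cR_\infty\le(5\sqrt\beta+\theta_t)^2\varrho$. Taking the infimum over estimators and using Lemma \ref{lem:minimax}, we obtain
\begin{equation*}
\limsup_{t\to\infty}\frac{\cR_t}{V_t}\le25\beta\le123\sqrt{n\log(44n)}.\qedhere
\end{equation*}
\end{proof}

\end{document}
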